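\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{The exact worst-case order of algebraically stable proximal schemes for maximally monotone flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine how accurately inertial and multistage proximal algorithms follow the solution of $u'+Tu\ni f$, where $T$ is an arbitrary maximally monotone operator on a real Hilbert space, $u(0)\in\dom T$ and $f$ has bounded variation. For every consistent, algebraically stable general linear method with a coercive stage matrix and step size $h$, the error on bounded time intervals is $O(h^{p/(p+1)})$, and this exponent is optimal. Here $p$ is the order of the method for the scalar linear test equation. In particular, the classical order $1/2$ of the proximal point algorithm rises to $2/3$ for the inertial proximal algorithm with inertia $1/3$, and to $2s/(2s+1)$ for the $s$-stage Gauss method. For convex subdifferentials and other angle-bounded operators, all these methods have error $O(h)$, uniformly in time. For $f=0$, the order $2/3$ carries over to the inertial hybrid proximal-extragradient algorithm with inertia $1/3$ and tolerance $O(\sqrt h)$. The proofs compare the iterates with smooth trajectories of the $\varepsilon$-enlargements of $T$.

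\section{Introduction}

Let $\Hi$ be a real Hilbert space and $T:\Hi\rightrightarrows\Hi$ a maximally monotone operator. The evolution inclusion
\begin{equation}\label{flow}
u'(t)+Tu(t)\ni f(t),\qquad u(0)=u_0\in\dom T,
\end{equation}
describes gradient and saddle flows, parabolic variational inequalities, and waves subject to dry friction. For $f$ of bounded variation its solution is Lipschitz continuous, but the velocity may jump.

The proximal point algorithm $x^{k+1}=(\id+hT)^{-1}x^k$ is the implicit Euler method for \eqref{flow} with $f=0$. On bounded time intervals its error is $O(h^{1/2})$ (see \cite{cl,kob}). Rulla \cite{rulla} showed that this order is optimal in general and that it improves to one for convex subdifferentials. The first-order estimate also holds for variable steps and angle-bounded operators (see \cite{nsv}).

Alvarez and Attouch \cite{aa} studied the \emph{inertial proximal algorithm}, which for constant parameters reads
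\begin{equation}\label{ipp}
x^{k+1}=(\id+cT)^{-1}\big(x^k+\alpha(x^k-x^{k-1})\big).
\end{equation}
For $0\le\alpha<1/3$ they proved weak convergence to a zero of $T$, whenever one exists. Bo\c t and Csetnek \cite{bc} combined inertia with the relative errors and enlargements of the hybrid proximal-extragradient algorithm of Solodov and Svaiter \cite{ss}; see also \cite{am}. These convergence theorems show that moderate inertia is harmless. It is natural to ask what inertia, or a more elaborate use of the resolvent, actually gains when $T$ is only known to be maximally monotone. We answer this question for the approximation of \eqref{flow}.

For $\alpha=1/3$, the scheme \eqref{ipp} is the two-step backward differentiation formula BDF2. Like the Gauss and Radau methods, it is algebraically stable in the sense of Burrage and Butcher \cite{bb}. The nonlinear theory of such methods has two branches. B-convergence theory gives high orders, but it assumes that $u$ has several bounded derivatives, and for Runge--Kutta methods the order obtained is governed by the stage order (see \cite{hw,han1,han2}). Without regularity assumptions, convergence was proved by Nevanlinna \cite{nev} for multistep methods, and by Emmrich and Thalhammer \cite{et} for stiffly accurate Runge--Kutta methods in a variational setting. We know of no published estimate of order higher than $1/2$ for BDF2 or for a Runge--Kutta method that covers every maximally monotone operator. For \emph{linear} operators much more is known. By the theory associated with Brenner and Thom\'ee \cite{bt,btw}, a stable rational method of order $p$ has error $O(h^{p/(p+1)})$ for initial values in $\dom T$.

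In this paper we show that this linear estimate holds for all maximally monotone operators. We consider general linear methods that satisfy the stability, coercivity and consistency conditions (C1)--(C3) below, and denote by $p$ their order for the scalar equation $u'=\lambda u$. For $f$ of bounded variation, the error after $n$ steps is at most
$$C\,\big(\dist(f(0),Tu_0)+\Var f\big)\Big(\sum_{k<n}h_k^{p+1}\Big)^{1/(p+1)},$$
where $C$ depends only on the method (Theorem \ref{main}). The steps $h_k$ are arbitrary for one-step methods and constant otherwise. Planar rotations show that the bound is sharp (Theorem \ref{sharp}). Neither the stage order nor the nonlinear order conditions play a role. Some of the resulting worst-case orders are listed below.

\begin{center}
\begin{tabular}{lcc}
\hline
method & $p$ & exact order\\
\hline
inertial proximal algorithm, $0\le\alpha<1/3$ & $1$ & $1/2$\\
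inertial proximal algorithm, $\alpha=1/3$ (BDF2) & $2$ & $2/3$\\
Radau IA and IIA, $s$ stages & $2s-1$ & $1-1/(2s)$\\
Gauss, $s$ stages & $2s$ & $1-1/(2s+1)$\\
\hline
\end{tabular}
\end{center}

For angle-bounded operators we extend the first-order estimate of \cite{rulla,nsv} to the same class of methods. Finally, for $f=0$ we prove that the algorithm of \cite{bc}, run with $\alpha=1/3$ and tolerance $O(\sqrt h)$, has error $O(h^{2/3})$ on bounded time intervals (Theorem \ref{hpe}).

In the linear theory one smooths the solution, and the result is again a solution. This fails for nonlinear $T$. We observe that averaging $u$ over a time scale $\ell$ nevertheless gives a smooth trajectory of the enlargements $T^{[\varepsilon(t)]}$, with $\int\varepsilon(t)\,dt=O(\ell^2)$. Moreover, the corrections that remove the stage errors of a method can be absorbed into the averaging kernel without destroying its positivity. The averaging step uses the transportation formula of Burachik, Sagastiz\'abal and Svaiter \cite{bss}, which also underlies the ergodic estimates in \cite{ms}. Comparing two trajectories at different times through a positive kernel is in the spirit of Kuznetsov's method for conservation laws \cite{kuz}.

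\section{Preliminaries}

We use the standard terminology for monotone operators (see \cite{bauschke,brezis}). Throughout, $T$ is maximally monotone, $\gr T$ is its graph and $J_T=(\id+T)^{-1}$ is its resolvent. For $\varepsilon\ge0$, the \emph{$\varepsilon$-enlargement} of $T$ (see \cite{bis}) is given by
$$v\in T^{[\varepsilon]}(y)\quad\Longleftrightarrow\quad\langle y-a,v-b\rangle\ge-\varepsilon\quad\forall(a,b)\in\gr T.$$
For $\gamma\ge0$, the operator $T$ is \emph{$\gamma$-angle-bounded} (see \cite{brbr,nsv}) if
\begin{equation}\label{angle}
\langle y-a,v'-b\rangle\ge-\gamma\langle y-y',v-v'\rangle\quad\forall (y,v),(y',v'),(a,b)\in\gr T.
\end{equation}
For $\gamma=1$ this is $3$-cyclic monotonicity. Hence the subdifferential of a proper, convex and lower semicontinuous function is $1$-angle-bounded.

Real matrices act on powers of $\Hi$ in the natural way, and $\one=(1,\dots,1)^\top$. For $w\in\R^m$ and $x\in\Hi$ we write $wx=(w_1x,\dots,w_mx)$. For a symmetric positive definite $G\in\R^{m\times m}$ and $X\in\Hi^m$ we put $\|X\|_G^2=\sum_{i,j}G_{ij}\langle X_i,X_j\rangle$. An inequality between real quadratic forms remains valid for arguments in $\Hi$, with products replaced by inner products, as one sees by expanding in an orthonormal basis.

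We assume that $u_0\in\dom T$ and that $f:[0,+\infty)\to\Hi$ has finite pointwise variation $\Var f$. We set
$$\Lambda=\dist(f(0),Tu_0)+\Var f.$$
If only a bounded time interval is of interest, $f$ may be continued by a constant beyond it.

\begin{proposition}[{see \cite[Theorem 3.1 and Proposition 3.3]{brezis}}]\label{exist}
Problem \eqref{flow} has a unique Lipschitz continuous solution $u:[0,+\infty)\to\Hi$. For almost every $t$ one has $\|u'(t)\|\le\Lambda$ and $v(t):=f(t)-u'(t)\in Tu(t)$.
\end{proposition}

Let $v_0$ be the projection of $f(0)$ onto $Tu_0$. For $t<0$ we put $u(t)=u_0$ and $v(t)=f(t)=v_0$. Then
\begin{equation}\label{line}
u'+v=f,\qquad v\in Tu,\qquad\|u'\|\le\Lambda\qquad\text{almost everywhere on }\R.
\end{equation}
The extended $f$ has variation $\Lambda$ on $\R$, so
\begin{equation}\label{bv}
\int_\R\|f(t+\tau)-f(t)\|\,dt\le|\tau|\Lambda\quad\forall\tau\in\R.
\end{equation}

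For $\ell>0$ we shall use the probability density
$$K(t)=\frac1{\pi\ell\cosh(t/\ell)}.$$
Every derivative of $1/\cosh$ is the product of $1/\cosh$ and a polynomial in $\tanh$. Thus, with $D=d/dt$ and constants $C_j$ depending only on $j$,
\begin{equation}\label{kernel}
|D^jK|\le C_j\ell^{-j}K,\qquad e^{-|\tau|/\ell}\le\frac{K(t+\tau)}{K(t)}\le e^{|\tau|/\ell},\qquad\int_\R|t|^jK(t)\,dt\le C_j\ell^j.
\end{equation}
Consequently $\wt u=K*u$ satisfies, for all $t\in\R$ and $j\ge1$,
\begin{equation}\label{smooth}
\|\wt u(t)-u(t)\|\le C_1\ell\Lambda,\qquad\|D^j\wt u(t)\|=\|(D^{j-1}K*u')(t)\|\le C_{j-1}\ell^{1-j}\Lambda.
\end{equation}

We also need an elementary fact about sequences.

\begin{lemma}\label{seq}
Let $a_k,\beta_k,\eta_k\ge0$ satisfy $a_{k+1}\le\sqrt{(a_k+\beta_k)^2+\eta_k}+\beta_k$ for $0\le k<n$. Then $a_n\le a_0+2\sum_{k<n}\beta_k+(\sum_{k<n}\eta_k)^{1/2}$.
\end{lemma}

\begin{proof}
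Use induction and the inequality $\sqrt{(a+\sqrt b)^2+\eta}\le a+\sqrt{b+\eta}$, valid for $a,b,\eta\ge0$.
\end{proof}

\section{A proximal scheme with inertial effects and several stages}

We work with general linear methods, which cover inertial and Runge--Kutta schemes at once. Such a method carries $m$ vectors from step to step and computes $s$ points of $\gr T$ in each step. It is given by matrices $A\in\R^{s\times s}$, $U\in\R^{s\times m}$, $B\in\R^{m\times s}$ and $V\in\R^{m\times m}$.

\begin{algorithm}\label{alg}
Choose $X^0\in\Hi^m$ and step sizes $h_k>0$, all equal to some $h$ if $m\ge2$. Put $t_k=\sum_{j<k}h_j$. For every $k\ge0$:
\begin{itemize}
\item[(i)] choose $f^k\in\Hi^s$ and find $y^k,v^k\in\Hi^s$ such that
$$v_i^k\in Ty_i^k\quad(1\le i\le s),\qquad y^k=UX^k+h_kA(f^k-v^k);$$
\item[(ii)] set $X^{k+1}=VX^k+h_kB(f^k-v^k)$.
\end{itemize}
\end{algorithm}

The following classical conditions (see \cite{bb,hw}) are assumed from now on.
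\begin{itemize}
\item[(C1)] \emph{Algebraic stability.} There are a symmetric positive definite matrix $G$ and numbers $\lambda_i\ge0$ such that
$$\|VX+BZ\|_G^2\le\|X\|_G^2+2\sum_{i=1}^s\lambda_iZ_i(UX+AZ)_i\quad\forall X\in\R^m,\ Z\in\R^s.$$
\item[(C2)] \emph{Coercivity.} There are numbers $\lambda_i'>0$ such that $\sum_i\lambda_i'Z_i(AZ)_i>0$ for all $Z\in\R^s\setminus\{0\}$.
\item[(C3)] \emph{Consistency.} The number $1$ is an algebraically simple eigenvalue of $V$, with an eigenvector $w\in\R^m$ such that $Uw=\one$. The eigenvalue $R(\zeta)$ of
$$M(\zeta)=V+\zeta B(I-\zeta A)^{-1}U$$
that is analytic near $0$ with $R(0)=1$ satisfies $R'(0)=1$.
\end{itemize}
The function $R$ is algebraic, so it differs from the exponential. The \emph{linear order} of the method is the integer $p\ge1$ for which
\begin{equation}\label{order}
\log R(\zeta)=\zeta+\kappa\zeta^{p+1}+O(\zeta^{p+2}),\qquad\kappa\ne0.
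\end{equation}

Step (i) always has a unique solution. Indeed, (C2) implies that $A$ is invertible and that $LA^{-1}$ is strongly monotone on $\Hi^s$, where $L=\operatorname{diag}(\lambda_i')$. Step (i) asks for a zero of
$$y\mapsto LA^{-1}(y-UX^k)+h_kL\big(Ty_1\times\dots\times Ty_s-f^k\big),$$
and this operator is maximally and strongly monotone.

\subsection{Classical algorithms covered by the scheme}\label{examples}

(i) The \emph{proximal point algorithm} corresponds to $m=s=1$ and $A=U=B=V=1$. Conditions (C1)--(C3) hold, $R(\zeta)=1/(1-\zeta)$ and $p=1$.

\medskip
(ii) The \emph{inertial proximal algorithm} \eqref{ipp} with $0<\alpha<1$ and $c=(1-\alpha)h$ corresponds to $f^k=0$, $X^k=(x^k,x^{k-1})$, $y^k=x^{k+1}$ and
$$A=1-\alpha,\quad U=\begin{pmatrix}1+\alpha&-\alpha\end{pmatrix},\quad B=\begin{pmatrix}1-\alpha\\0\end{pmatrix},\quad V=\begin{pmatrix}1+\alpha&-\alpha\\1&0\end{pmatrix},\quad w=\begin{pmatrix}1\\1\end{pmatrix}.$$
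Condition (C2) is clear. To check (C1), write $X=(x,x_-)$ and $x_+=UX+AZ$. Then
$$(1-\alpha)Z=(1-3\alpha)(x_+-x)+\alpha(3x_+-4x+x_-).$$
We have $2x_+(x_+-x)\ge x_+^2-x^2$ and the well-known identity
\begin{equation}\label{bdf}
2x_+(3x_+-4x+x_-)=x_+^2+(2x_+-x)^2-x^2-(2x-x_-)^2+(x_+-2x+x_-)^2.
\end{equation}
Hence (C1) holds for $0<\alpha\le1/3$, with $\|X\|_G^2=(1-2\alpha)x^2+\alpha(2x-x_-)^2$ and $\lambda_1=1-\alpha$.

The eigenvalues of $V$ are $1$ and $\alpha$, and $\vartheta=\log R(\zeta)$ satisfies
$$(1-\alpha)\zeta=1-(1+\alpha)e^{-\vartheta}+\alpha e^{-2\vartheta}=(1-\alpha)\vartheta-\frac{1-3\alpha}2\vartheta^2+\frac{1-7\alpha}6\vartheta^3+O(\vartheta^4).$$
So (C3) holds, with $p=1$ for $\alpha\ne1/3$ and $p=2$ for $\alpha=1/3$. For $\alpha>1/3$ the expansion gives $|R(i\theta)|>1$ for small $\theta>0$, so the method is unstable already for planar rotations.

\medskip
(iii) A \emph{Runge--Kutta method} with matrix $A$ and weights $b$ corresponds to $m=1$, $U=\one$, $B=b^\top$ and $V=w=1$. Here $R$ is the stability function. The Gauss methods, with $p=2s$, and the Radau IA and IIA methods, with $p=2s-1$, satisfy (C1)--(C3) (see \cite[Sections IV.5, IV.12 and IV.14]{hw}). For $f^k=0$, the one-stage Gauss method iterates the reflected resolvent $2J_{(h/2)T}-\id$.

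\medskip
(iv) For a \emph{diagonally implicit method}, the matrix $A$ is lower triangular with positive diagonal, and step (i) consists of $s$ evaluations of resolvents of $T$. Condition (C2) holds with sufficiently rapidly decreasing weights. An example satisfying (C1) and (C3) is the classical method (see \cite{hw})
$$A=\begin{pmatrix}a&0\\1-2a&a\end{pmatrix},\qquad b=\begin{pmatrix}1/2\\1/2\end{pmatrix},\qquad a=\frac{3+\sqrt3}6.$$
It has $p=3$. By the results below, it achieves the order $3/4$ with two resolvents per step.

\subsection{Error analysis}

In this subsection $C$ denotes constants that depend only on the method, and also on $\gamma$ where angle-boundedness is assumed. We measure the error in the data by
$$E_n=\|X^0-wu_0\|+\sum_{k<n}h_k\sum_{i=1}^s\|f_i^k-f(t_k)\|.$$
If $X^0=wu_0$ and every $f_i^k$ is a value of $f$ on $[t_k,t_{k+1}]$, then $E_n\le s\Lambda\max_{k<n}h_k$. In that case $E_n$ can be omitted from both estimates below. In particular, no starting procedure is needed.

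\begin{theorem}\label{main}
Let $T$ be maximally monotone, $u_0\in\dom T$, $f$ of bounded variation, and $u$ the solution of \eqref{flow}. Let $(X^k)$ be generated by Algorithm \ref{alg} for a method that satisfies {\rm(C1)--(C3)} and has linear order $p$. Then the following hold for every $n\ge1$:
\begin{itemize}
\item[(i)] $\displaystyle\|X^n-wu(t_n)\|\le C\Lambda\Big(\sum_{k<n}h_k^{p+1}\Big)^{1/(p+1)}+CE_n$;
\item[(ii)] if $T$ is $\gamma$-angle-bounded, then $\displaystyle\|X^n-wu(t_n)\|\le C\Lambda\max_{k<n}h_k+CE_n$.
\end{itemize}
For constant steps, the first term in {\rm(i)} equals $C\Lambda\,t_n^{1/(p+1)}h^{p/(p+1)}$.
\end{theorem}

The proof needs two lemmas. Fix $n\ge1$ and $\ell\ge\max_{k<n}h_k$. For $0\le k<n$, let $\mathcal P_k$ be the set of probability densities $\nu$ on $\R$ such that
$$0\le\nu(\tau)\le2K(t_k-\tau)\quad\forall\tau\in\R.$$
For $g\in\{u,u',v,f\}$ we write $g_\nu=\int_\R g(\tau)\nu(\tau)\,d\tau$. These integrals exist, since $g$ grows at most linearly and $K$ decays exponentially. The first lemma says that all such averages of the trajectory lie in small enlargements of $T$.

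\begin{lemma}\label{average}
There are numbers $\varepsilon_k,\varphi_k\ge0$ with
\begin{equation}\label{budget}
\sum_{k<n}h_k\varepsilon_k\le C\ell^2\Lambda^2,\qquad\sum_{k<n}h_k\varphi_k\le C\ell\Lambda,
\end{equation}
such that, for all $k<n$ and $\nu,\mu\in\mathcal P_k$:
\begin{itemize}
\item[(i)] $v_\nu\in T^{[\varepsilon_k]}(u_\nu)$;
\item[(ii)] $v_\mu\in T^{[\gamma\varepsilon_k]}(u_\nu)$, provided $T$ is $\gamma$-angle-bounded;
\item[(iii)] $\|f_\mu-f(t_k)\|\le\varphi_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Gamma(\tau,\xi)=\langle u(\tau)-u(\xi),v(\tau)-v(\xi)\rangle$. By monotonicity, $\Gamma(\tau,\xi)\ge0$ whenever $\tau$ and $\xi$ lie outside a fixed null set. For fixed $\tau$ and almost every $t$, \eqref{line} gives
$$\Gamma(t+\tau,t)=-\frac12\frac d{dt}\|u(t+\tau)-u(t)\|^2+\langle u(t+\tau)-u(t),f(t+\tau)-f(t)\rangle.$$
The difference $u(t+\tau)-u(t)$ vanishes for $t\le-|\tau|$, and its norm is always at most $|\tau|\Lambda$. We integrate up to a finite time, discard the nonpositive boundary term, use \eqref{bv}, and let that time tend to $+\infty$. This yields
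\begin{equation}\label{gap}
\int_\R\Gamma(t+\tau,t)\,dt\le\tau^2\Lambda^2\quad\forall\tau\in\R.
\end{equation}

Define
\begin{align*}
\varepsilon(t)&=4\iint K(t-\tau)K(t-\xi)\Gamma(\tau,\xi)\,d\tau\,d\xi,\\
\varphi(t)&=2\int K(t-\tau)\|f(\tau)-f(t)\|\,d\tau,
\end{align*}
and put $\varepsilon_k=\varepsilon(t_k)$ and $\varphi_k=\varphi(t_k)$. By Tonelli's theorem, \eqref{gap}, \eqref{bv} and \eqref{kernel},
\begin{align*}
\int_\R\varepsilon(t)\,dt&\le4\Lambda^2\iint K(\tau)K(\xi)(\tau-\xi)^2\,d\tau\,d\xi\le C\ell^2\Lambda^2,\\
\int_\R\varphi(t)\,dt&\le2\Lambda\int K(\tau)|\tau|\,d\tau\le C\ell\Lambda.
\end{align*}
For $t\in[t_k,t_{k+1}]$ we have $K(t_k-\cdot)\le3K(t-\cdot)$, because $h_k\le\ell$. Therefore
$$\varepsilon_k\le9\varepsilon(t),\qquad\varphi_k\le3\varphi(t)+2\Var(f;[t_k,t_{k+1}]).$$
Integrating over $[t_k,t_{k+1}]$ and summing over $k$ proves \eqref{budget}.

Now let $(a,b)\in\gr T$. Averaging the monotonicity inequality gives
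$$0\le\int\langle u(\tau)-a,v(\tau)-b\rangle\nu(\tau)\,d\tau=\langle u_\nu-a,v_\nu-b\rangle+\frac12\iint\Gamma(\tau,\xi)\nu(\tau)\nu(\xi)\,d\tau\,d\xi,$$
which is the transportation formula of \cite{bss} in integral form. The last term is at most $\varepsilon_k$, and (i) follows.

If \eqref{angle} holds, then $\langle u(\tau)-a,v(\xi)-b\rangle\ge-\gamma\Gamma(\tau,\xi)$ almost everywhere. Integration against $\nu(\tau)\mu(\xi)$ gives (ii). Statement (iii) follows from the definition of $\varphi_k$.
\end{proof}

The second lemma compares the algorithm with any sequence of averages that nearly satisfies its equations.

\begin{lemma}\label{compare}
Let $\nu_i^k,\mu_i^k\in\mathcal P_k$ for $k<n$ and $1\le i\le s$. Assume either that $\nu_i^k=\mu_i^k$ for all $i$ and $k$, or that $T$ is $\gamma$-angle-bounded. Define $\wt y^k,\wt z^k\in\Hi^s$ by
$$\wt y_i^k=u_{\nu_i^k},\qquad\wt z_i^k=h_k(u')_{\mu_i^k}.$$
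For arbitrary $\wt X^0,\dots,\wt X^n\in\Hi^m$ put
$$\delta_k=\|\wt y^k-U\wt X^k-A\wt z^k\|+\|\wt X^{k+1}-V\wt X^k-B\wt z^k\|.$$
Then
$$\|X^n-\wt X^n\|\le C\Big(\|\wt X^0-wu_0\|+E_n+\ell\Lambda+\sum_{k<n}\delta_k\Big).$$
\end{lemma}

\begin{proof}
Under the first assumption we set $\gamma=0$. Let $e^k=X^k-\wt X^k$. Fix $k<n$ and write
$$Z=h_k(f^k-v^k)-\wt z^k,\qquad W=Ue^k+AZ,$$
$$\varrho=\wt y^k-U\wt X^k-A\wt z^k,\qquad g_i=h_k(f_i^k-f_{\mu_i^k}).$$
By \eqref{line} and Algorithm \ref{alg}(i),
$$Z_i-g_i=-h_k(v_i^k-v_{\mu_i^k}),\qquad W_i-\varrho_i=y_i^k-u_{\nu_i^k}.$$
Since $(y_i^k,v_i^k)\in\gr T$, Lemma \ref{average}(i) or (ii) gives
$$\langle Z_i-g_i,W_i-\varrho_i\rangle\le\eta_k:=(1+\gamma)h_k\varepsilon_k.$$
With $\beta_k=\|g\|+\delta_k$ we obtain
\begin{equation}\label{zw}
\langle Z_i,W_i\rangle\le\eta_k+C\beta_k(\|e^k\|+\|Z\|+\beta_k)\qquad(1\le i\le s).
\end{equation}
By (C2) and \eqref{zw},
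$$\|Z\|^2\le C\sum_i\lambda_i'\langle Z_i,W_i-(Ue^k)_i\rangle\le C\big(\eta_k+\beta_k(\|e^k\|+\|Z\|+\beta_k)+\|e^k\|\|Z\|\big).$$
Hence $\|Z\|\le C(\|e^k\|+\beta_k+\sqrt{\eta_k})$. Inserting this into \eqref{zw} gives
$$\langle Z_i,W_i\rangle\le C(\eta_k+\beta_k\|e^k\|+\beta_k^2).$$

By Algorithm \ref{alg}(ii), the vector $e^{k+1}$ differs from $Ve^k+BZ$ by a vector of norm at most $\delta_k$. Thus (C1) implies
$$\|e^{k+1}\|_G\le\sqrt{(\|e^k\|_G+C\beta_k)^2+C\eta_k}+C\beta_k.$$
Lemma \ref{average} gives $\sum_{k<n}\eta_k\le C\ell^2\Lambda^2$ and $\sum_{k<n}\beta_k\le E_n+C\ell\Lambda+\sum_{k<n}\delta_k$. Also $\|e^0\|\le E_n+\|\wt X^0-wu_0\|$. The conclusion follows from Lemma \ref{seq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Since $R(0)=1$ is a simple eigenvalue, $M(\zeta)$ has an eigenvector $w(\zeta)$ for $R(\zeta)$ that is analytic near $0$, has real Taylor coefficients and satisfies $w(0)=w$. If $m=1$ we take $w(\zeta)\equiv w$. The vector $Y(\zeta)=(I-\zeta A)^{-1}Uw(\zeta)$ satisfies
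$$Y(\zeta)=Uw(\zeta)+\zeta AY(\zeta),\qquad R(\zeta)w(\zeta)=Vw(\zeta)+\zeta BY(\zeta),\qquad Y(0)=\one.$$
Let $P$, $Q$ and $\exp_p$ be the Taylor polynomials of degree $p$ of $w(\cdot)$, $Y$ and the exponential, respectively. By \eqref{order}, the two vector polynomials
\begin{equation}\label{defects}
Q-UP-\zeta AQ\qquad\text{and}\qquad\exp_p\cdot P-VP-\zeta BQ
\end{equation}
are divisible by $\zeta^{p+1}$.

Take
$$\ell=C_*\Big(\sum_{k<n}h_k^{p+1}\Big)^{1/(p+1)},$$
where $C_*\ge1$ will be fixed in a moment. Then $h_k/\ell\le1/C_*$ for $k<n$. Define
$$\nu_i^k(\tau)=\mu_i^k(\tau)=\big(Q_i(h_kD)K\big)(t_k-\tau).$$
These functions have integral one, because $Q_i(0)=1$. By \eqref{kernel},
$$|Q_i(h_kD)K-K|\le C\frac{h_k}\ell K\le K,$$
provided $C_*$ is large enough in terms of the method. We fix such a $C_*$. Then $\nu_i^k\in\mathcal P_k$, and the vectors in Lemma \ref{compare} are
$$\wt y^k=Q(h_kD)\wt u(t_k),\qquad\wt z^k=h_kD\,Q(h_kD)\wt u(t_k).$$

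The operator $P(h_kD)$ does not depend on $k$, since either $P$ is constant or the steps are. We denote it by $P(hD)$ and put $\wt X^k=P(hD)\wt u(t_k)$ for $0\le k\le n$. By \eqref{smooth},
\begin{equation}\label{close}
\|\wt X^k-wu(t_k)\|\le C\ell\Lambda\qquad(0\le k\le n),
\end{equation}
and
\begin{equation}\label{high}
\sup_t\|(h_kD)^j\wt u(t)\|\le C_{j-1}\Lambda h_k^{p+1}\ell^{-p}\qquad(j\ge p+1).
\end{equation}
Taylor's formula and \eqref{high} give
$$\|\wt X^{k+1}-\exp_p(h_kD)P(hD)\wt u(t_k)\|\le C\Lambda h_k^{p+1}\ell^{-p}.$$
Apart from this remainder, the two defects that make up $\delta_k$ are obtained by substituting $h_kD$ for $\zeta$ in \eqref{defects} and applying the result to $\wt u$ at $t_k$. So \eqref{high} yields $\delta_k\le C\Lambda h_k^{p+1}\ell^{-p}$, and therefore $\sum_{k<n}\delta_k\le C\ell\Lambda$. Lemma \ref{compare} and \eqref{close} now give
$$\|X^n-wu(t_n)\|\le C(\ell\Lambda+E_n),$$
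which is (i).

\medskip
(ii) Here positions and velocities may be averaged with different densities. We use this freedom to make the defects vanish.

Let $\chi(\zeta)=\det(\zeta I-V)$, so that $\chi(1)=0$ and $\chi'(1)\ne0$. Define new polynomials
$$\psi(\zeta)=\frac{\chi(\zeta)}{\chi'(1)(\zeta-1)},\qquad P(\zeta)=\frac{\adj(\zeta I-V)B\one}{\chi'(1)},\qquad Q(\zeta)=UP(\zeta)+(\zeta-1)\psi(\zeta)A\one.$$
Then $\psi(1)=1$ and
\begin{equation}\label{exact}
(\zeta I-V)P(\zeta)=(\zeta-1)\psi(\zeta)B\one.
\end{equation}
In particular, $P(1)$ is a multiple of $w$. Let $w_*$ satisfy $w_*^\top V=w_*^\top$ and $w_*^\top w=1$. Differentiating $M(\zeta)w(\zeta)=R(\zeta)w(\zeta)$ at $0$ and multiplying by $w_*^\top$ gives $w_*^\top B\one=R'(0)=1$. Multiplying \eqref{exact} by $w_*^\top$ then gives $w_*^\top P=\psi$. Hence $P(1)=w$ and $Q(1)=\one$. If $m=1$, then $P$ is constant.

Let $S_k$ be the shift $(S_kg)(t)=g(t+h_k)$. Take $\ell=C_*\max_{k<n}h_k$ and define
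$$\nu_i^k(\tau)=\big(Q_i(S_k)K\big)(t_k-\tau),\qquad\mu_i^k(\tau)=\frac1{h_k}\int_0^{h_k}\big(\psi(S_k)K\big)(t_k+\xi-\tau)\,d\xi.$$
These functions have integral one. By the second estimate in \eqref{kernel}, they differ from $K(t_k-\tau)$ by at most $C(h_k/\ell)K(t_k-\tau)$. So they belong to $\mathcal P_k$ if $C_*\ge1$ is large enough in terms of the method. The corresponding vectors are
$$\wt y^k=Q(S_k)\wt u(t_k),\qquad\wt z^k=\one\,(S_k-1)\psi(S_k)\wt u(t_k).$$

As before, $P(S_k)$ does not depend on $k$, and we put $\wt X^k=P(S_k)\wt u(t_k)$. The definition of $Q$ and \eqref{exact} show that $\delta_k=0$ for all $k<n$. Estimate \eqref{close} holds again, by $P(1)=w$ and \eqref{smooth}. Lemma \ref{compare} completes the proof.
\end{proof}

The exponent in Theorem \ref{main}(i) cannot be improved for any of the methods considered. The argument is the familiar one from the linear theory (compare \cite{btw}).

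\begin{theorem}\label{sharp}
Consider a method that satisfies {\rm(C1)--(C3)} and has linear order $p$. Take $f=0$, $f^k=0$ and $X^0=wu_0$.
\begin{itemize}
\item[(i)] There are $c_0>0$ and $n_0\ge1$, depending only on the method and with $n_0=1$ if $m=1$, such that the following holds. For all $n\ge n_0$ and all step sizes allowed in Algorithm \ref{alg}, there are a skew-symmetric linear operator $T$ on $\R^2$ and a point $u_0$ with $\Lambda=1$ and
$$\|X^n-wu(t_n)\|\ge c_0\Big(\sum_{k<n}h_k^{p+1}\Big)^{1/(p+1)}.$$
\item[(ii)] There are a maximally monotone operator $T$ on a separable Hilbert space and $u_0\in\dom T$ for which the error at time $1$, computed with $h=1/n$, is not $O(h^q)$ for any $q>p/(p+1)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Identify $\R^2$ with $\mathbb C$. Put $H_n=(\sum_{k<n}h_k^{p+1})^{1/(p+1)}$ and $\theta=\rho/H_n$, where $\rho>0$ is small. Let $Tx=-i\theta x$ and $u_0=1/\theta$. Then $\Lambda=1$, $u(t)=e^{i\theta t}/\theta$ and $X^{k+1}=M(i\theta h_k)X^k$. Since $\theta h_k\le\rho$, \eqref{order} gives
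$$\Pi:=\prod_{k<n}R(i\theta h_k)=e^{i\theta t_n}\exp\big(\kappa(i\rho)^{p+1}+O(\rho^{p+2})\big).$$
We fix $\rho$, depending only on the method, so that $|\Pi-e^{i\theta t_n}|\ge|\kappa|\rho^{p+1}/2$.

If $m=1$, then $X^n=\Pi w/\theta$ and the claim follows. Let $m\ge2$. By (C1), the matrix $M(i\theta h)$ is nonexpansive for $\|\cdot\|_G$. Its eigenvector $w(i\theta h)$ equals $w+O(\theta h)$, so $\|X^n-\Pi w/\theta\|\le Ch$. Consequently
$$\|X^n-wu(t_n)\|\ge\tfrac12|\kappa|\rho^p\|w\|H_n-Ch.$$
Since $H_n=hn^{1/(p+1)}$, the claim holds for large $n$.

(ii) Let $\theta_n=\rho n^{p/(p+1)}$ be the frequency used above for $h=1/n$. Regard the space of square-summable complex sequences as a real Hilbert space, and let $T=\operatorname{diag}(-i\theta_n)$ on its natural domain. This operator is skew-adjoint, hence maximally monotone.

The error at time $1$ is a bounded linear function $\mathcal E_nu_0$ of $u_0$ in the Banach space $\dom T$, equipped with the graph norm. By (i), $n^{p/(p+1)}\|\mathcal E_n\|$ is bounded away from zero for large $n$. The uniform boundedness principle provides $u_0\in\dom T$ with $\sup_n n^{p/(p+1)}(\log n)\|\mathcal E_nu_0\|=+\infty$.
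\end{proof}

\begin{remark}
The bound in Theorem \ref{main}(ii) is also of optimal order, as an estimate that is uniform in $T$ and $n$. Since $M$ is rational, there is $a>0$ with $M(-a)w\ne e^{-a}w$. For $T=(a/h)\id$ on $\R$ and $f=0$, the error after one step is a fixed positive multiple of $h\Lambda$.
\end{remark}

\subsection{The inertial hybrid proximal-extragradient algorithm}

We return to the algorithm of Bo\c t and Csetnek \cite{bc}, with the constant parameters $\alpha=1/3$ and $c=2h/3$ and a tolerance $\sigma\ge0$. Starting from $x^{-1}=x^0=y^{-1}=u_0$, it produces for $k\ge0$ points such that
\begin{equation}\label{hpe1}
v^k\in T^{[\varepsilon_k]}(y^k),\qquad x^{k+1}=x^k+\tfrac13(x^k-x^{k-1})-cv^k.
\end{equation}
With $r^k=y^k-x^{k+1}$, its error criterion reads
\begin{equation}\label{hpe2}
2c\varepsilon_k+\|r^k\|^2+\tfrac43\|r^{k-1}\|^2\le\sigma^2\|y^k-x^k\|^2+\tfrac43\sigma^2\|y^{k-1}-x^{k-1}\|^2.
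\end{equation}
The value $\alpha=1/3$ lies outside the range for which \cite{bc} proves weak convergence as $k\to+\infty$. The next result concerns the approximation of the flow, and makes no claim about that limit.

\begin{theorem}\label{hpe}
There are absolute constants $\sigma_0,C>0$ with the following property. Let $T$ be maximally monotone, $u_0\in\dom T$, $f=0$ and $0\le\sigma\le\sigma_0$. Then every sequence generated by \eqref{hpe1}--\eqref{hpe2} satisfies
$$\|x^n-u(nh)\|\le C\exp(C\sigma^2n)\,\Lambda\,h\,n^{1/3}\quad\forall n\ge1.$$
In particular, the error on bounded time intervals is $O(h^{2/3})$ if $\sigma=O(\sqrt h)$.
\end{theorem}

\begin{proof}
Let $(\bar x^k)$ be generated by the exact scheme \eqref{ipp} with the same parameters and starting points, and let $\bar v^k\in T\bar x^{k+1}$ be the associated vectors. By Theorem \ref{main}(i) and Section \ref{examples}(ii),
\begin{equation}\label{bdferr}
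\|\bar x^n-u(nh)\|\le C\Lambda hn^{1/3}.
\end{equation}
By (C1) and monotonicity, one exact step is nonexpansive for $\|\cdot\|_G$. Since $\|\bar x^1-\bar x^0\|\le c\Lambda$, it follows that $\|\bar x^{k+1}-\bar x^k\|\le Ch\Lambda$ for all $k$.

Put $e^k=x^k-\bar x^k$ and $d^k=e^{k+1}-e^k$, so that $e^{-1}=e^0=d^{-1}=0$. Define
$$\Phi_n=\|e^n\|^2+\|2e^n-e^{n-1}\|^2,\qquad\Sigma_n=\sum_{k=0}^{n-1}\|d^k\|^2,\qquad\Sigma_n'=\sum_{k=0}^{n-1}\|d^k-d^{k-1}\|^2.$$
We sum \eqref{hpe2} and use $y^k-x^k=r^k+d^k+(\bar x^{k+1}-\bar x^k)$. This gives
$$\sum_{k<n}(2c\varepsilon_k+\|r^k\|^2)\le7\sigma^2\Big(\sum_{k<n}\|r^k\|^2+\Sigma_n+Cnh^2\Lambda^2\Big).$$
For $\sigma\le1/4$ we conclude that
\begin{equation}\label{errs}
\sum_{k<n}(2c\varepsilon_k+\|r^k\|^2)\le C\sigma^2(\Sigma_n+nh^2\Lambda^2).
\end{equation}

Next, $3d^k-d^{k-1}=-3c(v^k-\bar v^k)$ and $e^{k+1}=(y^k-\bar x^{k+1})-r^k$. The definition of the enlargement therefore yields
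$$2\langle e^{k+1},3d^k-d^{k-1}\rangle\le6c\varepsilon_k+2\|r^k\|\,\|3d^k-d^{k-1}\|.$$
We sum over $k<n$ and apply \eqref{bdf} on the left. On the right we use the Cauchy--Schwarz inequality and \eqref{errs}. The result is
\begin{equation}\label{energy}
\Phi_n+\Sigma_n'\le C\sigma(\Sigma_n+nh^2\Lambda^2).
\end{equation}
Summation by parts gives
$$\Sigma_n=\langle d^{n-1},e^n\rangle-\sum_{k<n}\langle d^k-d^{k-1},e^k\rangle\le2\Phi_n+\Big(\Sigma_n'\sum_{k<n}\Phi_k\Big)^{1/2}.$$
We insert this into \eqref{energy} and use Young's inequality. If $\sigma_0$ is small enough, the terms containing $\Phi_n$ and $\Sigma_n'$ are absorbed on the left, and
$$\Phi_n\le C\sigma^2\sum_{k<n}\Phi_k+C\sigma nh^2\Lambda^2\quad\forall n\ge1.$$
The discrete Gronwall inequality gives $\Phi_n\le C\sigma nh^2\Lambda^2\exp(C\sigma^2n)$. Since $\sigma n\le n^{1/2}\exp(\sigma^2n)$, we obtain $\|e^n\|\le C\exp(C\sigma^2n)\Lambda hn^{1/4}$. Together with \eqref{bdferr}, this proves the theorem.
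\end{proof}

\begin{remark}
Let $T=T_1+T_2$, with $T_1:\Hi\to\Hi$ and $T_2$ maximally monotone. The embeddings in \cite[Section 3.1]{bc} remain valid for $\alpha=1/3$.

If $T_1$ is $\beta$-cocoercive, the \emph{inertial forward-backward algorithm} satisfies \eqref{hpe1}--\eqref{hpe2} with $r^k=0$, $\varepsilon_k=\|x^{k+1}-x^k\|^2/(4\beta)$ and $\sigma^2=c/(2\beta)$. If $T_1$ is monotone and $\beta$-Lipschitz continuous, the \emph{inertial forward-backward-forward algorithm} satisfies them with $\varepsilon_k=0$, $r^k=c(T_1y^k-T_1x^k)$ and $\sigma=c\beta$.

Hence, with inertia $1/3$ and $u_0\in\dom T$, both algorithms approximate the flow of $T$ with error $O(h^{2/3})$ on bounded time intervals.
\end{remark}

\begin{remark}
Theorem \ref{main} allows an arbitrary starting vector. This has two further consequences for $f=0$ and $f^k=0$.

(i) Let $(S(t))_{t\ge0}$ be the semigroup of nonexpansive maps on $\overline{\dom T}$ defined by \eqref{flow}. Let $x\in\overline{\dom T}$, $X^0=wx$ and $\ell=(\sum_{k<n}h_k^{p+1})^{1/(p+1)}$. For $u_0=J_{\ell T}x$ we have $\ell\Lambda\le\|x-u_0\|$, so Theorem \ref{main}(i) gives
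$$\|X^n-wS(t_n)x\|\le C\|x-J_{\ell T}x\|.$$
The right-hand side tends to zero with $\ell$. We thus obtain convergence, with an explicit modulus, for every initial value in $\overline{\dom T}$.

(ii) Every nonexpansive map $N:\Hi\to\Hi$ has the form $2J_T-\id$ for a maximally monotone $T$ (see \cite{bauschke}). Its iterates are those of the one-stage Gauss method with $h=2$. Taking $X^0=x$ and $u_0=J_Tx$, we obtain, with an absolute constant,
$$\|N^nx-S(2n)J_Tx\|\le Cn^{1/3}\|x-Nx\|\quad\forall x\in\Hi,\ n\ge1.$$
\end{remark}

\end{document}
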